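# Hiding Identities with Two Variances: A Short Proof for Estimation Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit an estimation problem of Girgis, Data, and Diggavi. Each of $n$ users holds one entry of a list of $d$ numbers, and a server must recover the list from locally differentially private (LDP) reports without knowing how many users hold each entry. Their main theorem bounds the risk of a ratio estimator, and its proof rests on three inverse-moment estimates for the random denominator. We prove the theorem, for the same algorithm, from two variance computations. The proof needs no concentration inequality and no moment beyond the second, and it gives explicit constants at every privacy level. As a supplement, we give short proofs of bounds that depend on the individual frequencies.**

## I. Introduction

Differential privacy [1] limits how much the output of an algorithm may depend on one person's data. In its local version [2], which goes back to randomized response [3], no curator is trusted, so users add the randomness themselves.

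Girgis, Data, and Diggavi [4] considered users who each know one entry of an ordered list and wish to conceal both the entry and its position. In their example, students report the occupancy of their classroom without revealing where they are. The main algorithm of [4], DIST-EST, estimates each entry by dividing a noisy average by a noisy frequency $\hat\alpha_j$. If every true frequency $\alpha_j$ is at least a known $\delta$, and the entries lie in an interval of length $b$, its squared error is $\mathcal O(db^2/(\delta^2\epsilon^2n))$ [4, Theorem 2].

The work in that proof is done by a separate result [4, Theorem 4], whose proof is deferred to a full version that we have not seen. It bounds
$$\mathbb E[\hat\alpha_j^{-2}],\qquad \mathbb E[\hat\alpha_j^{-4}],\qquad \mathbb E\big[(\hat\alpha_j-\alpha_j)^2/\hat\alpha_j^2\big]$$
by expressions involving exponential tail terms and a fourth-moment factor. We show that none of these estimates is needed.

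**Our contributions.** The model and the algorithm are those of [4]. What we add is the following.

- We prove [4, Theorem 2] by bounding the error *multiplied by* $\hat\alpha_j$. This product is linear in the errors of the two stages, so two variances control it. The algorithm guarantees $\hat\alpha_j\ge\delta$, so the division can then be done pointwise. This costs only a constant factor, because the theorem takes a supremum over frequency vectors, and all but one of the frequencies can be of order $\delta$.
- We recover the refinement for a fixed frequency vector that is discussed in [4] after the theorem, using one application of Hoeffding's inequality. If the output is projected onto the known range, the two variances suffice for this refinement too, and it holds for all parameter values.

**Related work:** The closest work is [4], and the error identity (7) below appears in its proof. The frequency stage is the basic form of RAPPOR [5], whose variance is well known. Ratios of privatized sums also arise for key-value data [6] and in regression [7]. Kulesza, Suresh, and Wang [8, Lemma 1] analyze a clipped ratio in the central model, using fourth moments and a tail probability to obtain sharp leading constants. Our two ways of handling a ratio are elementary and have precedents. A denominator bounded away from zero is the "easy case" of [9, Section 4.1]. Exchanging the random denominator of a bounded ratio for its target is familiar from kernel regression; see [10].

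**Paper organization.** Section II fixes the model. Section III-A states the theorem of [4], and Section III-B states the supplementary bounds. Section IV contains complete proofs.

## II. Problem Formulation

Let $\Theta=[C_{\min},C_{\max}]^d$ and $b=C_{\max}-C_{\min}>0$. We take $d\ge2$, since otherwise there is no index to hide. The unknown list is $\boldsymbol\theta\in\Theta$, and user $i\in[n]$ holds the pair $(a_i,\theta_{a_i})$, where $a_i\in[d]$. The frequency of index $j$ is $\alpha_j=|\{i:a_i=j\}|/n$.

As in [4, Section III-B], the server knows only a number $\delta\ge1/n$ such that $\alpha_j\ge\delta$ for all $j$. We call such assignments $\mathbf a$, and their frequency vectors $\boldsymbol\alpha$, *admissible*. All suprema over $\mathbf a$ or $\boldsymbol\alpha$ range over admissible ones.

### A. Local Differential Privacy (LDP) Mechanisms

**Definition 1.** A mechanism with output density $Q$ is $\epsilon$-LDP if
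$$Q(y\mid\theta_j,a=j)\le e^\epsilon\,Q(y\mid\theta_{j'},a=j')$$
for all $\boldsymbol\theta\in\Theta$, all $j,j'\in[d]$, and all outputs $y$.

### B. Minimax Risk Estimation

For a loss $\ell$, the minimax risk is
$$r^\ell_{\epsilon,n,d}=\inf_{Q^n}\ \inf_{\hat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta\in\Theta}\ \sup_{\mathbf a}\ \mathbb E\big[\ell(\boldsymbol\theta,\hat{\boldsymbol\theta})\big].$$
The infima range over the users' $\epsilon$-LDP mechanisms and the server's estimators, and the expectation is over the users' randomization. For the $\ell_2^2$ and $\ell_1$ losses it makes no difference whether estimators must take values in $\Theta$, since projecting onto $\Theta$ increases no coordinate of the error.

## III. Main Results

Throughout, we write
$$q=\frac1{e^{\epsilon/4}+1},\qquad \kappa=1-2q=\tanh(\epsilon/8).$$
The distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|z|/\lambda}/(2\lambda)$ and variance $2\lambda^2$.

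### A. The Algorithm and its Minimax Risk for the General Case

The following is [4, Theorem 2], with explicit constants and without the restriction $\epsilon=\mathcal O(1)$.

**Theorem 1.** *For every $\epsilon>0$,* DIST-EST *is $\epsilon$-LDP. For every $\boldsymbol\theta\in\Theta$ and every admissible assignment, its output satisfies*
$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\le\frac{48\,db^2}{\delta^2\epsilon^2n}\le\sup_{\boldsymbol\alpha}\frac{384\,b^2}{\epsilon^2n}\sum_{j=1}^d\frac1{\alpha_j^2},\tag{1}$$
$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_1\le\sqrt{\frac{48\,d^2b^2}{\delta^2\epsilon^2n}}\le\sup_{\boldsymbol\alpha}\sqrt{\frac{384\,db^2}{\epsilon^2n}\sum_{j=1}^d\frac1{\alpha_j^2}}.\tag{2}$$
*Hence the same bounds hold for $r^{\ell_2^2}_{\epsilon,n,d}$ and $r^{\ell_1}_{\epsilon,n,d}$, respectively.*

---

**Algorithm 1** DIST-EST [4], with its two subroutines written out at privacy level $\epsilon/2$ each

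**Users.** For each $j\in[d]$, user $i$ sends the following, with all random draws independent:

- a bit $B_{ij}$, obtained by flipping $\mathbf 1\{a_i=j\}$ with probability $q$;
- a number $Y_{ij}=C_{\min}+(\theta_{a_i}-C_{\min})\mathbf 1\{a_i=j\}+Z_{ij}$, where $Z_{ij}\sim\mathrm{Lap}(4b/\epsilon)$.

**Server.** With bars denoting averages over the $n$ users, compute
$$T_j=\frac{\overline B_j-q}{\kappa},\qquad \hat\alpha_j=\max\{T_j,\delta\},\qquad \hat\theta_j=C_{\min}+\frac{\overline Y_j-C_{\min}}{\hat\alpha_j}.$$

---

The proof, given in Section IV, uses the truncation at $\delta$ twice: it keeps the denominator away from zero, and it never moves the frequency estimate away from $\alpha_j$.

### B. Risk for a Fixed Frequency Vector

The authors of [4] also observe that, for fixed $\boldsymbol\alpha$, the risk has the same order as when the frequencies are known, namely
$$\mathcal O\Big(\frac{b^2}{\epsilon^2n}\sum_{j=1}^d\frac1{\alpha_j^2}\Big).\tag{3}$$
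The next result makes this precise. It is not used in the proof of Theorem 1.

**Theorem 2.** *In the setting of Theorem 1, let $\tilde{\boldsymbol\theta}$ be the coordinatewise projection of $\hat{\boldsymbol\theta}$ onto $\Theta$. For every $j\in[d]$,*
$$\mathbb E(\tilde\theta_j-\theta_j)^2\le\frac{128\,b^2}{\epsilon^2n\,\alpha_j^2},\tag{4}$$
$$\mathbb E(\hat\theta_j-\theta_j)^2\le\frac{b^2}{\kappa^2n}\Big(\frac3{\alpha_j^2}+\frac4{\delta^2}\,e^{-n\kappa^2\alpha_j^2/4}\Big).\tag{5}$$

By (4), the projected estimator always attains (3). For the unprojected estimator, let $\epsilon=\mathcal O(1)$, so that $\kappa$ is of order $\epsilon$. Since $e^{-x/4}\le4/x$, the bound (5) gives (3) whenever $\delta^2\epsilon^2n=\Omega(1)$. This covers the whole range in which (1) improves on the trivial bound $db^2$. The corresponding $\ell_1$ bounds follow by taking square roots in (4) and (5) and summing over $j$. Remark 1 shows that, without projection, (3) does require some condition.

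## IV. Proofs

*Proof of Theorem 1.* **Proof of $\epsilon$-LDP.** A report has $2d$ independent coordinates. Replacing the input $(j,\theta_j)$ of user $i$ by $(j',\theta_{j'})$ can change the laws of only four of them: $B_{ij},B_{ij'},Y_{ij},Y_{ij'}$. For each bit, the likelihood ratio is at most $(1-q)/q=e^{\epsilon/4}$. Each Laplace density has scale $4b/\epsilon$ and is shifted by at most $b$, so its ratio is also at most $e^{\epsilon/4}$. The product of the four ratios is at most $e^\epsilon$.

**Proof of bounded minimax risks.** Fix $j$, and put $u=\theta_j-C_{\min}\in[0,b]$ and $\Delta=\hat\alpha_j-\alpha_j$.

The bit $B_{ij}$ has mean $q+\kappa\mathbf 1\{a_i=j\}$ and variance $q(1-q)$, so $\mathbb ET_j=\alpha_j$. Since $\alpha_j\ge\delta$, we have $|\Delta|\le|T_j-\alpha_j|$. The errors of the two stages therefore satisfy
$$\mathbb E\Delta^2\le\frac{q(1-q)}{\kappa^2n}=\frac1{4n\sinh^2(\epsilon/8)}\le\frac{16}{\epsilon^2n},\qquad \mathbb E\overline Z_j^{\,2}=\frac{32\,b^2}{\epsilon^2n}.\tag{6}$$
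From $\overline Y_j-C_{\min}=\alpha_ju+\overline Z_j$ we get
$$R:=\hat\alpha_j(\hat\theta_j-\theta_j)=\overline Z_j-u\Delta.\tag{7}$$
As $\overline Z_j$ is centered and independent of $\Delta$,
$$\mathbb ER^2=\mathbb E\overline Z_j^{\,2}+u^2\,\mathbb E\Delta^2\le\frac{48\,b^2}{\epsilon^2n}.\tag{8}$$
Now $\hat\alpha_j\ge\delta$ gives
$$\big(\mathbb E|\hat\theta_j-\theta_j|\big)^2\le\mathbb E(\hat\theta_j-\theta_j)^2\le\frac{48\,b^2}{\delta^2\epsilon^2n}.$$
Summing the resulting coordinate bounds over $j$ proves the first inequalities in (1) and (2).

For the second inequalities, let $m=\lceil n\delta\rceil\le2n\delta$. An admissible assignment has at least $m$ users per index, so $dm\le n$. Give $m$ users to each of the first $d-1$ indices and the rest to the last. This assignment is admissible, and its frequencies satisfy
$$\sum_{j=1}^d\frac1{\alpha_j^2}\ge\frac{d-1}{4\delta^2}\ge\frac d{8\delta^2}.\qquad\blacksquare$$

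*Proof of Theorem 2.* We keep the notation above.

**The projected estimator.** The error $|\tilde\theta_j-\theta_j|$ is at most $|\hat\theta_j-\theta_j|$ and at most $b$. Hence
$$\alpha_j|\tilde\theta_j-\theta_j|\le(\hat\alpha_j+|\Delta|)\,|\tilde\theta_j-\theta_j|\le|R|+b|\Delta|.$$
By (6) and (8), the right side has second moment at most $2(48+16)b^2/(\epsilon^2n)$. This proves (4).

**The unprojected estimator.** Hoeffding's inequality [11] states that an average of $n$ independent $[0,1]$-valued variables falls at least $t>0$ below its mean with probability at most $e^{-2nt^2}$. Let $A=\{T_j<\alpha_j/2\}$ and $x=n\kappa^2\alpha_j^2$. Applying the inequality to $\overline B_j$ with $t=\kappa\alpha_j/2$ gives $\Pr[A]\le e^{-x/2}$.

Outside $A$ we have $\hat\alpha_j\ge\alpha_j/2$. On $A$ we have $\delta\le\hat\alpha_j\le\alpha_j$, so $|\Delta|\le\alpha_j$. Since $\overline Z_j$ is centered and independent of $T_j$, (7) gives
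$$\begin{aligned}\mathbb E(\hat\theta_j-\theta_j)^2&\le\frac{4\,\mathbb ER^2}{\alpha_j^2}+\frac{\mathbb E\overline Z_j^{\,2}+b^2\alpha_j^2}{\delta^2}\Pr[A]\\&\le\frac{b^2}{\kappa^2n}\Big(\frac3{\alpha_j^2}+\frac{\frac12+x}{\delta^2}\,e^{-x/2}\Big),\end{aligned}$$
where the second line uses (6), (8), and $\epsilon\ge8\kappa$. Finally, $\frac12+x\le4e^{x/4}$ yields (5). $\blacksquare$

**Remark 1.** (The unprojected estimator does not satisfy (3) uniformly.) Take $n$ even, $\boldsymbol\alpha=(\frac12,\frac12)$, $\delta=1/n$, and $\epsilon=n^{-1/2}$. Then $T_1-\frac12$ is a sum of independent centered terms, each bounded by $1/(n\kappa)\to0$, and its variance tends to $16$. By the Lindeberg central limit theorem, $\Pr[\hat\alpha_1=\delta]$ tends to a positive limit. By (7) and independence,
$$\mathbb E(\hat\theta_1-\theta_1)^2\ge\delta^{-2}\,\mathbb E\overline Z_1^{\,2}\,\Pr[\hat\alpha_1=\delta]=\Omega(b^2n^2),$$
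whereas (3) is $\mathcal O(b^2)$. So the supremum over $\boldsymbol\alpha$ in [4, Theorem 2] cannot simply be dropped, and neither can the second term in (5).

**Remark 2.** The third estimate of [4, Theorem 4] is stated with order $n^{-3/2}$. For fixed $\epsilon$ and fixed $\alpha_j>\delta$, however, $\sqrt n\,\Delta/\hat\alpha_j$ converges in law to a nondegenerate Gaussian, so Fatou's lemma gives $\mathbb E(\Delta/\hat\alpha_j)^2=\Omega(1/n)$. That estimate therefore cannot hold as printed. Theorem 1 shows that the main theorem of [4] is unaffected.
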